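# Smooth Optimal Free Boundaries and Superlinear Convergence of a Smoothing Method for Planar Obstacle Control with Decreasing Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence of smoothing methods for programs with complementarity constraints is usually proved by assuming that the unknown solution is lower-level nondegenerate. In optimal control of the obstacle problem, the corresponding hypothesis is that the optimal free boundary has no singular points. We prove this hypothesis for planar problems with smooth data, a positive load, unconstrained distributed control and an objective that decreases with the state. At every local minimizer, the contact set is bounded by finitely many disjoint smooth curves and strict complementarity holds on it. No genericity is needed for this result. For almost every linear perturbation of the objective, all such minimizers also have a positive second variation. At those with nonempty contact set, an SQP method based on the aggregation function converges locally in function space with any prescribed Q-order below two. Examples show that the regularity theorem fails for increasing objectives and in dimension five.

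**AMS subject classifications:** 90C33, 49M15, 35R35, 49K21

**Key words:** Complementarity constraints, obstacle problem, lower-level nondegeneracy, free boundary regularity, aggregation function, superlinear convergence.

## 1. Introduction

Many mathematical programs with complementarity constraints (MPCC) come from contact models, which have one complementarity condition at each point of a domain. We consider the standard example, optimal control of the obstacle problem:

$$
\begin{aligned}
\min\quad & \int_\Omega \ell(x,y)\,dx+\frac{\alpha}{2}\int_\Omega u^2\,dx\\
\text{s.t.}\quad & 0\le y\perp w:=-\Delta y+f-u\ge0\ \text{ in }\Omega,\qquad y=\varphi\ \text{ on }\partial\Omega .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded smooth domain, $\alpha>0$ and $u\in L^2(\Omega)$. The functions $f\in C^\infty(\overline\Omega)$ and $\varphi\in C^\infty(\partial\Omega)$ are positive, and $\ell\in C^\infty(\overline\Omega\times\mathbb R)$.

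For finite-dimensional MPCC, Duan and Fan [7] combined the aggregation function with SQP steps. Their superlinear convergence theorem assumes, among other conditions, that $(y_i,w_i)\ne(0,0)$ for all $i$ at the limit and that a second-order condition holds. Neither can be checked in advance. In (1.1) the first difficulty is more serious, because $y$ vanishes continuously at the free boundary $\partial\{y>0\}\cap\Omega$. The natural substitute for nondegeneracy is smoothness of this boundary. Serfaty and Serra [19] showed that a smooth free boundary moves twice differentiably with the data. However, Schaeffer [17] showed that smooth data can produce very irregular contact sets.

Mignot and Puel [14] derived strong stationarity conditions for obstacle control. Kunisch and Wachsmuth [12] gave sufficient optimality conditions and Newton methods for regularized problems, and Schiela and Wachsmuth [18] estimated the regularization error. Christof and Wachsmuth [5] extended the second-order theory. These works do not establish regularity of the optimal free boundary.

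Monneau [15] and Figalli, Ros-Oton and Serra [8] excluded singular points, in low dimensions, for almost every member of a monotone family of obstacle problems. An optimal control is not a generic right-hand side, so their results do not apply. The closest regularity theory concerns biharmonic Alt–Caffarelli functionals, to which (1.1) is related by eliminating $u$. Dipierro, Karakhanyan and Valdinoci [6] found a monotonicity formula for such a functional. Lamboley and Nahon [13] described the planar free boundary near points where the support has density less than one. The singular points that we must exclude have density one.

Motivated by [7], we ask whether optimality itself forces nondegeneracy. Our results assume that the objective decreases with the state at the solution (Assumption 3.1). This covers every $\ell$ with $\ell_y<0$, and tracking objectives whose target lies above the optimal state. They are as follows.

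1. Every local minimizer has a smooth free boundary and satisfies strict complementarity (Theorem 4.1). This is the main result. To our knowledge, it is the first theorem that excludes all singular points for optimal controls of the obstacle problem in more than one dimension.
2. For almost every linear perturbation of $\ell$, all these minimizers have a positive second variation (Theorem 5.1).
3. At such a minimizer with nonempty contact set, a smoothing SQP method converges locally with any prescribed Q-order $\gamma\in(1,2)$. One linear system per smoothing parameter suffices if $\gamma<4/3$ (Theorem 5.2).

In finite dimensions, a minimizer cannot lie on a concave kink. This argument is insufficient here: opening a thin neck of the contact set gains only a second-order amount. We prove a cubic bound for the area of a neck, and then open it with a control whose cost is smaller than the gain by a logarithmic factor. We do not treat control constraints, discretization or convergence from remote starting points.

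Section 2 collects known results, and Section 3 states the algorithm. Nondegeneracy is proved in Section 4 and superlinear convergence in Section 5. Section 6 contains examples.

We write $\|\cdot\|_r$ for the $L^r$ norm, $\chi_A$ for an indicator function, $t_\pm=\max(\pm t,0)$, and $B_r=B_r(0)$. The positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For an open set $D$, the function $G_Dv\in H^1_0(D)$ solves $-\Delta z=v$ in $D$ and is extended by zero. The corresponding kernel is $G_D(x,\xi)$.

## 2. Preliminaries

For $u\in L^2(\Omega)$, the constraints in (1.1) have a unique solution $y=S(u)\in H^2(\Omega)$. By the comparison principle, $S$ is order preserving. Moreover,

$$
w=(f-u)\chi_{\{y=0\}},\qquad |S(u+h)-S(u)|\le G_\Omega|h|\le C_\Omega\|h\|_2,\tag{2.1}
$$

where $C_\Omega=\sup_x\|G_\Omega(x,\cdot)\|_2$. Let $j(u)$ be the objective value at $(S(u),u)$. For a control $\bar u$ with state $\bar y$ and slack $\bar w$, put

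$$
K=\{\bar y=0\},\qquad N=\Omega\setminus K,\qquad \Gamma=\partial K,\qquad g=-\ell_y(\cdot,\bar y)/\alpha .
$$

Since $\varphi>0$, the set $K$ is a compact subset of $\Omega$.

**Definition 2.1.** (Proximally stationary point) *A control $\bar u$ is proximally stationary if $j(\bar u+h)\ge j(\bar u)-C\|h\|_2^2$ for some $C$ and all $h$ that are small in $L^2$.*

Every local minimizer in $L^2$ has this property.

**Definition 2.2.** (Lower-level nondegeneracy) *A control $\bar u$ is lower-level nondegenerate if*

*(i) $K$ is empty or is the closure of an open set bounded by finitely many disjoint $C^\infty$ Jordan curves;*

*(ii) $\bar w\ge c>0$ a.e. on $K$, and $\bar y,\bar u\in C^\infty(\overline N)$.*

We use the following classical results.

**Proposition 2.1.** *Let $y\ge0$ solve $\Delta y=F\chi_{\{y>0\}}$ near $0\in\partial\{y>0\}$, where $F$ is positive and Hölder continuous.*

*(a) ([2, 4, 9]) The origin is regular or singular. In the regular case, $\{y=0\}$ is locally the closed region on one side of a $C^{1,\beta}$ curve, for some $\beta\in(0,1)$. In the singular case, there is a quadratic form $p\ge0$ with $\Delta p=F(0)$ such that $y=p+o(|x|^2)$ and $\nabla y=\nabla p+o(|x|)$.*

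*(b) ([2, 11]) In the regular case, if $F\in C^{k,\beta}$ with $k\ge1$, then the curve is $C^{k+1,\beta}$.*

**Proposition 2.2.** *(a) ([3]) Let $v\in H^2$ near $0\in\mathbb R^2$. If $r^{-2}\int_{B_r}|\Delta v|^2\le Cr$ for all small $r$, then $v$ differs from a polynomial of degree at most two by $O(|x|^{5/2})$.*

*(b) If $D$ is a $C^{1,\beta}$ Jordan domain, then*

$$
G_D(x,\xi)\ge c\ln\Big(1+\frac{\operatorname{dist}(x,\partial D)\operatorname{dist}(\xi,\partial D)}{|x-\xi|^2}\Big).
$$

Part (b) follows from the formula for the disc, since the Riemann map is bi-Lipschitz by the Kellogg–Warschawski theorem [16, Chapter 3].

## 3. Smooth approximation and algorithm

Our basic assumption is a sign condition.

**Assumption 3.1.** *$\ell_y(x,\bar y(x))\le0$ in $\Omega$, with strict inequality on $K$.*

The aggregation function used in [7] is $\phi(a,b,\mu)=-\mu\ln(e^{-a/\mu}+e^{-b/\mu})$. Complementarity is invariant under positive scaling, and we replace it by $\phi(y/f,\mu w/f,\mu)=0$. Equivalently,

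$$
w=f\,b(s),\qquad s=\frac{y}{\mu f}>0,\qquad b(s)=-\ln(1-e^{-s}).\tag{3.1}
$$

The multiplier of the smoothed state equation is a constant multiple of $u$. After eliminating it, the KKT system for $X=(y,u)$ is

$$
H_\mu(X):=-\Delta X+\mathcal N_\mu(X)=0,\qquad
\mathcal N_\mu(X)=\begin{pmatrix}f-u-f\,b(s)\\ -\mu^{-1}b'(s)u+\ell_y(x,y)/\alpha\end{pmatrix},\tag{3.2}
$$

with $X=(\varphi,0)$ on $\partial\Omega$. An SQP step with the exact Hessian solves the linear system

$$
-\Delta X^++\mathcal N_\mu(X)+\mathcal N_\mu'(X)(X^+-X)=0,\qquad X^+=(\varphi,0)\ \text{ on }\partial\Omega .\tag{3.3}
$$

This is the KKT system of an equality-constrained quadratic program. It involves no derivatives of $X$, so it makes sense for bounded measurable $X$ with $\inf y>0$.

When $\mu$ changes, we rescale the transition layer by an explicit formula. Put $s_0=b(1)$, so that $b(s_0)=1$, and define

$$
\Theta(s)=\Big(2\int_{s_0}^s(1-b(r))\,dr\Big)^{1/2}\quad(s>s_0),\qquad \Theta(s)=0\quad(s\le s_0).
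$$

Let $Y:\mathbb R\to(s_0,\infty)$ solve $Y'=\Theta(Y)$, and put $Z=Y'$. Then

$$
Z'=1-b(Y),\qquad Z''=-b'(Y)Z .\tag{3.4}
$$

Fix the translation by requiring $Z(t)-t\to0$ as $t\to+\infty$. At $+\infty$, the functions $Z-t$ and $Y-t^2/2-c_0$, for a suitable constant $c_0$, decay with their derivatives faster than any exponential. At $-\infty$, the function $Y-s_0$ and its derivatives decay exponentially, because $b'(s_0)<0$.

**Algorithm 3.1:**

**Step 0** Initialization: Choose $\gamma\in(1,2)$, an integer $m$ with $2^m(2-\gamma)>\gamma$, a number $\mu_0\in(0,1)$ and a bounded control $\hat u$. With $\mu=\mu_0$ and $u=\hat u$, solve the first equation of (3.2) for $y^0$. With $y=y^0$, solve the second equation for $u^0$. Set $k=0$.

**Step 1** Parameter update: Set $\mu_{k+1}=\mu_k^\gamma$ and $\lambda=(\mu_k/\mu_{k+1})^{1/2}$.

**Step 2** Rescaling: At each point put $s=y^k/(\mu_kf)$. If $s>s_0$, set

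$$
s'=Y(\lambda Y^{-1}(s)),\qquad X=\Big(\mu_{k+1}fs',\ \frac{\Theta(s')}{\lambda\Theta(s)}\,u^k\Big).
$$

Otherwise set $s'=s_0$ and $X=(\mu_{k+1}fs_0,0)$.

**Step 3** SQP steps: Starting from $X$, apply (3.3) $m$ times with $\mu=\mu_{k+1}$. Call the result $X^{k+1}=(y^{k+1},u^{k+1})$. Increase $k$ by one and return to Step 1.

The choice $m=1$ is admissible when $\gamma<4/3$.

## 4. Lower-level nondegeneracy of minimizers

In this section $\bar u$ is proximally stationary and satisfies Assumption 3.1. Thus $g\ge0$, and $g>0$ near $K$. Let $y^h,w^h$ be the state and slack of $\bar u+h$, and put $z^h=y^h-\bar y$. Then

$$
-\Delta z^h=h+w^h-\bar w .\tag{4.1}
$$

Identities like (4.2) below underlie the sufficient conditions in [5, 12]. We use ours as a necessary condition.

**Lemma 4.1.** *We have $\bar u=G_Ng$, so $0\le\bar u\le C$. The distribution $\nu=\Delta\bar u+g$ is a finite nonnegative measure supported on $K$. For all $h\in L^2$,*

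$$
E(h):=\int y^h\,d\nu+\int\bar u\,w^h=\int(gz^h-\bar uh).\tag{4.2}
$$

*If $\|h\|_2$ is small, then*

$$
E(h)\le C\|h\|_2^2 .\tag{4.3}
$$

*Proof.* Let $q=G_Ng\ge0$. Test its equation with $\psi\min(q/\delta,1)$, where $0\le\psi\in C_c^\infty(\Omega)$, and let $\delta\to0$. This gives $\nu:=\Delta q+g\ge0$. Clearly $\nu=0$ in $N$. Since $q\bar w=0$ a.e. and $z^h=y^h$ on $K$, equation (4.1) gives

$$
\int gz^h=\int qh+\int qw^h+\int y^h\,d\nu .
$$

By Taylor's formula, (2.1) and proximal stationarity,

$$
-C\|h\|_2^2\le\int(\bar uh-gz^h)=\int(\bar u-q)h-\int qw^h-\int y^h\,d\nu .
$$

The last two integrals are nonnegative. Taking $h=\tau(q-\bar u)$ with $\tau\downarrow0$ yields $\bar u=q$. The other assertions follow. □

Since $\Delta\bar u\ge-C$, we may define $\bar u(x_0)$ at every point as the limit of its means $M(r)$ over $\partial B_r(x_0)$. These means satisfy

$$
2\pi rM'(r)=\nu(B_r(x_0))-\int_{B_r(x_0)}g\qquad\text{for a.e. small }r.\tag{4.4}
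$$

**Lemma 4.2.** *The control $\bar u$ is Hölder continuous near $K$ and vanishes at every point of $K$.*

*Proof.* Take $h=\tau g$ with $0<\tau\le\tau_0$, where $\tau_0\le1$ is small enough for (4.3). We have $z^h\ge0$ in $\Omega$ and $-\Delta z^h\ge\tau g$ in $N$. Hence $y^h\ge z^h\ge\tau\bar u$. Also $|\Delta y^h|\le C$ by (2.1).

Let $x_0$ lie in a fixed compact neighbourhood of $K$ in $\Omega$, and let $r$ be small. For $x\in B_r(x_0)$, apply the mean value inequality to $y^h$ on $B_{3r}(x)\supset B_{2r}(x_0)$. Since $M(r')\ge M(r)-Cr^2$ for $r\le r'\le2r$, we obtain

$$
y^h(x)\ge c\tau M(r)-Cr^2 .
$$

Choose $\tau=C_1r^2/M(r)$, with $C_1$ so large that the right side is at least $r^2$. If $\tau\le\tau_0$, then (4.3) gives $r^2\nu(B_r(x_0))\le C\tau^2$, that is,

$$
M(r)^2\,\nu(B_r(x_0))\le Cr^2 .
$$

Otherwise $M(r)\le Cr^2$, and the same inequality holds because $\nu$ is finite.

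By (4.4), $(M^3)'\le Cr$. Therefore

$$
\bar u(x_0)-Cr^2\le M(r)\le\bar u(x_0)+Cr^{2/3}.
$$

The same bounds hold for the mean over the disc $B_r(x_0)$, which is a $C/r$-Lipschitz function of $x_0$. Taking $r=|x_0-x_1|^{3/5}$ gives $|\bar u(x_0)-\bar u(x_1)|\le C|x_0-x_1|^{2/5}$.

Suppose now that $x_0\in K$ and $\bar u(x_0)>0$. Choose a disc $B$ centred at $x_0$ on which $\bar u,g\ge c$. Take $h=-\tau g$ and put $\psi=z^h+\tau\bar u$. Then

$$
-\Delta\psi=w^h-\bar w-\tau\nu\le w^h,
$$

with equality in $N$. Since $0\le y^h\le\bar y$, the continuous function $z^h$ vanishes on $K$. Thus $\psi\in H^1_0(N)$ and $\psi\ge0$.

By (4.2) and (4.3), $\int g\psi=E(h)\le C\tau^2$ and $\int_Bw^h\le C\tau^2$. As $w^h$ is uniformly bounded, the mean value inequality gives

$$
\tau\bar u(x_0)=\psi(x_0)\le C\int_B\psi+C\|w^h\|_{L^{3/2}(B)}\le C\tau^{4/3}.
$$

This is impossible for small $\tau$. □

Proposition 2.1 now applies with $F=f-\bar u$. Suppose that $0\in\Gamma$ is singular.

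If $p$ were positive definite, the origin would be isolated in $K$. The measure $\nu$ has no atoms, since $\bar u$ is bounded. We would get $-\Delta\bar u=g>0$ near the origin, which contradicts $\bar u\ge0=\bar u(0)$. Hence, after a rotation,

$$
p(x)=\tfrac12f(0)x_2^2,\qquad K\cap B_{2r_0}\subset\{|x_2|\le|x_1|/10\}\tag{4.5}
$$

for some $r_0>0$.

The next lemma is the central estimate. Hölder continuity of the right-hand side does not give the exponent three, and a logarithmic loss would defeat the later argument. We avoid the loss by using the sign of $\Delta\bar u+g$. Testing against harmonic functions reflected across a line is related to the monotonicity formula at cubic points in [8].

**Lemma 4.3.** *At a singular point satisfying (4.5), for all small $r$,*

$$
|K\cap B_r|\le Cr^3,\qquad \nu(B_r)\le Cr,\qquad \sup_{B_r}\bar u\le Cr .\tag{4.6}
$$

*Proof.* Put

$$
v=\bar y-\tfrac12f(0)x_2^2-\tfrac12\partial_1f(0)x_1x_2^2-\tfrac16\partial_2f(0)x_2^3 .
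$$

Then $v=o(|x|^2)$, $\nabla v=o(|x|)$, $v(x_1,0)\ge0$, and

$$
\Delta v=-f\chi_K-\bar u+O(|x|^2).\tag{4.7}
$$

Fix $0\le\eta\in C_c^\infty(B_{2r_0})$ with $\eta=1$ on $B_{r_0}$. Write $\zeta=x_1+i|x_2|$. For $0<r<r_0$ define

$$
\Phi(x)=\operatorname{Re}\frac{i}{\zeta^2(\zeta+ir)} .
$$

This function is even in both variables and harmonic off the line $x_2=0$. It satisfies $|\Phi|\le\min(|x|^{-3},r^{-1}|x|^{-2})$. On the line,

$$
\partial_2\Phi(x_1,0+)=-\frac{d}{dx_1}\frac1{x_1(x_1^2+r^2)}>0\qquad(x_1\ne0).
$$

For $x_1>0$ we have

$$
\Phi=\frac{\sin\big(2\arg\zeta+\arg(\zeta+ir)\big)}{|\zeta|^2\,|\zeta+ir|}.
$$

So $\Phi\ge0$ on the cone in (4.5). On the part of this cone in $B_r$ with $x_1>0$, the argument of $\zeta+ir$ lies in $[\pi/4,\pi/2]$. By symmetry, $\Phi\ge cr^{-3}$ on the whole cone within $B_r$.

Apply Green's formula in the two half-planes outside $B_\delta$. The terms on $\partial B_\delta$ tend to zero as $\delta\to0$, by the decay of $v$ and $\nabla v$. Hence

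$$
\int_{|x|>\delta}\Phi\,\Delta(\eta v)=2\int_{|x_1|>\delta}(\eta v)(x_1,0)\,\partial_2\Phi(x_1,0+)\,dx_1+o(1)\ge o(1).
$$

The product $\bar u\Phi$ is integrable by Lemma 4.2. Insert (4.7) and use monotone convergence on $K$. This gives

$$
\int_K\eta f\Phi+\int\eta\bar u\,\Phi\le C,\tag{4.8}
$$

with $C$ independent of $r$.

To bound the second integral from below, define for $\sigma>0$

$$
\Xi_\sigma=\frac14\operatorname{Re}\Big[\frac{i}{\zeta+i\sigma}-\frac{|x_2|}{(\zeta+i\sigma)^2}\Big].
$$

Its normal derivative vanishes on $x_2=0$, so $\Xi_\sigma\in C^2(\mathbb R^2)$. Direct calculation gives

$$
\Delta\Xi_\sigma=\operatorname{Re}\frac{i}{(\zeta+i\sigma)^3},\qquad
\frac{\sigma}{4|\zeta+i\sigma|^2}\le\Xi_\sigma\le\frac1{2|x|}.
$$

Since $\Delta\bar u=\nu-g$, integration by parts shows that, for $0<t\le1$,

$$
\int\eta\bar u\,\Delta\Xi_{tr}\ge\int\eta\,\Xi_{tr}\,d\nu-C\ge\frac{t\,\nu(B_r)}{16r}-C .\tag{4.9}
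$$

Finally,

$$
\frac1{\zeta^2(\zeta+ir)}=2\int_0^1\frac{(1-t)\,dt}{(\zeta+itr)^3},
\qquad\text{so}\qquad
\Phi=2\int_0^1(1-t)\Delta\Xi_{tr}\,dt .
$$

Fubini's theorem applies, because $\int_0^1|\zeta+itr|^{-3}dt\le Cr^{-1}|x|^{-2}$ and $\bar u\le C|x|^{2/5}$. From (4.8) and (4.9) we obtain

$$
r^{-3}|K\cap B_r|+r^{-1}\nu(B_r)\le C .
$$

Now (4.4) gives $M(r)\le Cr$. The last bound in (4.6) follows from the mean value inequality for $\bar u$. □

**Theorem 4.1.** *Let $\bar u$ be a local minimizer of the planar problem (1.1), or more generally a proximally stationary point. If Assumption 3.1 holds, then $\bar u$ is lower-level nondegenerate, and $\bar w=f$ a.e. on $K$.*

*Proof.* Suppose that the origin is singular, with coordinates as in (4.5). By (4.6) and (4.7), $r^{-2}\int_{B_r}|\Delta v|^2\le Cr$. Since $v=o(|x|^2)$, Proposition 2.2(a) gives $v=O(|x|^{5/2})$. Thus $|x_2|\le C|x_1|^{5/4}$ on $K$ near the origin.

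It follows that $N$ contains a $C^{1,1/4}$ Jordan domain $D$ with $0\in\partial D$ and inner normal $(0,1)$ there. For small $r_1$, the sector $\Sigma=\{|x_1|<x_2,\ |x|<r_1\}$ lies in $D$, and Proposition 2.2(b) gives

$$
G_D(x,\xi)\ge c\,|x|/|\xi|\qquad(x,\xi\in\Sigma,\ |x|\le|\xi|).\tag{4.10}
$$

In particular, $\bar u\ge G_Dg\ge c|x|$ in $\Sigma$ near the origin, so $M(r)\ge cr$. By (4.4), there is a sequence of radii $r\to0$ along which

$$
\nu(B_r)\ge cr .\tag{4.11}
$$

We now spread a force over many scales, as in the logarithmic cutoff argument for stable minimal surfaces [10]. For a radius satisfying (4.11), put

$$
\Lambda=\ln(r_1/r),\qquad h(x)=\frac{Ar^2}{\Lambda|x|}\,\chi_{\Sigma\setminus B_r}(x),
$$

where $A$ will be fixed independently of $r$. Then

$$
\|h\|_2^2=\frac{\pi A^2r^4}{2\Lambda}.\tag{4.12}
$$

We have $z^h\ge0$ and $-\Delta z^h\ge h-f\chi_K$. By (4.10),

$$
z^h(x)\ge G_Dh(x)\ge cAr^2|x|\qquad(x\in\Sigma\cap B_r).
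$$

Let $\psi=G_{B_{3r}}(f\chi_K)\ge0$. The function $z^h+\psi$ is superharmonic in $B_{3r}$. Taking its mean over $B_{2r}(x)\supset B_r$ gives

$$
z^h(x)+\psi(x)\ge cAr^3\qquad(x\in B_r).
$$

The function $\bar u+G_{B_{3r}}\nu-G_{B_{3r}}g$ is harmonic in $B_{3r}$ with boundary values $\bar u$. Hence $G_{B_{3r}}\nu\le Cr$ by (4.6). Symmetry of the Green kernel and (4.6) then yield

$$
\int\psi\,d\nu=\int_{K\cap B_{3r}}f\,G_{B_{3r}}\nu\le Cr^4 .
$$

Together with (4.11), this shows

$$
E(h)\ge\int_{B_r}z^h\,d\nu\ge(cA-C)r^4,
$$

where $c,C$ do not depend on $A$ or $r$. Fix $A$ with $cA-C\ge1$. Then (4.3) and (4.12) give $1\le CA^2/\Lambda$, which is false as $r\to0$.

Thus every point of $\Gamma$ is regular. By compactness, $\Gamma$ consists of finitely many disjoint $C^{1,\beta}$ Jordan curves, with $K$ on one side of each. In $N$ we have

$$
\Delta\bar y=f-\bar u,\qquad \Delta\bar u=\ell_y(x,\bar y)/\alpha,
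$$

with smooth Dirichlet data. If $\Gamma$ is $C^{k,\beta}$, Schauder theory gives $\bar y,\bar u\in C^{k,\beta}(\overline N)$. Extend $(f-\bar u)|_{\overline N}$ across $\Gamma$ in this class. Proposition 2.1(b) then shows that $\Gamma$ is $C^{k+1,\beta}$. Induction proves smoothness. Finally, $\bar w=f$ on $K$ by (2.1) and Lemma 4.2. □

## 5. Superlinear convergence

We first compute the second variation and show that it is generically positive. We then analyse Algorithm 3.1.

Let $\bar u$ be a local minimizer satisfying Assumption 3.1. Let $\partial_n$ be the normal derivative on $\Gamma$ pointing into $N$. For $v\in C^\infty(\overline N)$ and $z=G_Nv$, define

$$
Q(v)=\alpha\int_Nv^2+\int_N\ell_{yy}(x,\bar y)z^2-\alpha\int_\Gamma\frac{\partial_n\bar u}{f}(\partial_nz)^2\,ds .\tag{5.1}
$$

We call $Q$ *positive* if $Q(v)>0$ for all such $v\ne0$.

Suppose that $K\ne\emptyset$. On $\Gamma$ we have $\bar y=|\nabla\bar y|=0$ and $\partial_n^2\bar y=f$. By Theorem 4.1, $d=(2\bar y/f)^{1/2}$ is smooth on $\overline N$. Extend it smoothly to $\overline\Omega$, with $d<0$ in the interior of $K$. Then

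$$
\bar y=\tfrac12fd_+^2,\qquad \big|1-|\nabla d|^2\big|\le C|d|,\qquad \bar u=a\,d_+\tag{5.2}
$$

for some $a\in C^\infty(\overline\Omega)$. We have $a=0$ on $\partial\Omega$, and $a=\partial_n\bar u>0$ on $\Gamma$ by Hopf's lemma.

**Lemma 5.1.** *For $v\in C^\infty(\overline N)$, there are controls $u_\sigma$ with $\|u_\sigma-\bar u\|_2=O(|\sigma|)$ such that*

$$
\|S(u_\sigma)-\bar y-\sigma G_Nv\|_\infty=O(\sigma^2),\qquad
j(u_\sigma)=j(\bar u)+\tfrac12\sigma^2Q(v)+O(|\sigma|^3).
$$

*Proof.* If $K=\emptyset$, take $u_\sigma=\bar u+\sigma v$. Otherwise write $G_Nv=f\beta d_+$ with $\beta$ smooth, and set

$$
d_\sigma=d+\sigma\beta,\qquad y_\sigma=\tfrac12f(d_\sigma)_+^2,\qquad u_\sigma=(f-\Delta y_\sigma)\chi_{\{d_\sigma>0\}} .
$$

Then $y_\sigma=S(u_\sigma)$, with slack $w_\sigma=f\chi_{\{d_\sigma\le0\}}$. The expansion of the state follows. The difference $u_\sigma-\bar u$ equals $\sigma v\chi_N+O(\sigma^2)$ outside a strip of width $O(|\sigma|)$, and is $O(|\sigma|)$ in that strip.

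Since $\nu=a\,ds|_\Gamma+g\chi_K\,dx$, we have

$$
\int y_\sigma\,d\nu=\tfrac12\int_\Gamma af(\sigma\beta)_+^2\,ds+O(|\sigma|^3),\qquad
\int\bar uw_\sigma=\tfrac12\int_\Gamma af(\sigma\beta)_-^2\,ds+O(|\sigma|^3).
$$

By (4.2), the linear terms in the Taylor expansion of the objective sum to $-\alpha E(u_\sigma-\bar u)$. As $f\beta=\partial_nG_Nv$ on $\Gamma$, we obtain the stated expansion. □

Fix $e_1,e_2,\ldots\in C^\infty(\overline\Omega)$ with dense span in $L^2$ and $\sum_i\|e_i\|_{C^k}<\infty$ for all $k$. Give $[-1,1]^{\mathbb N}$ the product of the uniform measures, and put

$$
\ell_\xi(x,y)=\ell(x,y)+y\sum_i\xi_ie_i(x).
$$

For a tracking objective, this is a perturbation of the target. The next proof uses the familiar link between generic second-order conditions and twice differentiability of a value function; compare [1].

**Theorem 5.1.** *For almost every $\xi$, the form $Q$ is positive at every local minimizer of the problem with integrand $\ell_\xi$ that satisfies Assumption 3.1.*

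*Proof.* Let $B$ range over a countable base of open balls of $L^2$. The function $m_B(\xi)=\inf_Bj_\xi$ is finite, continuous and concave. Write $m_{B,i}(t)$ for its value when $t$ is added to $\xi_i$. A concave function of one variable is twice differentiable almost everywhere. By Fubini's theorem, for almost every $\xi$ and all $B,i$,

$$
m_{B,i}(t)+m_{B,i}(-t)-2m_{B,i}(0)=O(t^2).\tag{5.3}
$$

Fix such a $\xi$. A local minimizer $\bar u$ minimizes $j_\xi$ over some $B\ni\bar u$. Suppose that it satisfies Assumption 3.1 and that $Q(v)\le0$ for some $v\ne0$. Changing the sign of $v$ if necessary, choose $i$ with $c_i=\int e_iG_Nv<0$.

Use the controls of Lemma 5.1 with $\sigma=\pm t^{3/4}$ as competitors for $m_{B,i}(\pm t)$. The left side of (5.3) is then at most $2c_it^{7/4}+O(t^{9/4})$. This is a contradiction as $t\downarrow0$. □

From now on, $K\ne\emptyset$ and $Q$ is positive. For small $\mu$ put

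$$
\varepsilon=\sqrt\mu,\qquad t=d/\varepsilon,\qquad \omega=e^{-t_+},\qquad L=-\Delta-\mu^{-1}b'(Y(t)).
$$

Let $R$ be the inverse of $L$ with zero Dirichlet data. The functions $Y$, $Z$ and their derivatives are evaluated at $t$ unless stated otherwise.

**Lemma 5.2.** *(a) If $V\ge0$ is bounded and $V\ge c/\mu$ on $K$, then $(-\Delta+V)^{-1}\omega\le C\mu$. In particular, $R\omega\le C\mu$.*

*(b) For fixed $\beta\in C^\infty(\overline\Omega)$,*

$$
L(\beta\varepsilon Z)=-\chi_N\Delta(\beta d)+O(\omega),\tag{5.4}
$$

$$
L(\beta Z')=\mu^{-1}\beta\,b''(Y)Z^2-\chi_N\Delta\beta+O(\omega/\varepsilon).\tag{5.5}
$$

*(c) If $v\in C^\infty(\overline\Omega)$ and $G_Nv=\beta d_+$, then $Rv=\beta\varepsilon Z+O(\mu)$, and*

$$
\limsup_{\mu\to0}\|Rv/(d_++\varepsilon)\|_\infty\le C\|v\|_{L^3(N)}\tag{5.6}
$$

*with $C$ independent of $v$.*

*Proof.* (a) Let $\rho=c_1G_N1$, with $c_1>0$ so small that $\rho\le d/2$ in $N$. Replace $\rho$ in $K$ by a smooth nonpositive extension from $\overline N$. Define

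$$
\Psi(r)=\begin{cases}0,&r\le-1,\\ (1+r)^2/2,&-1\le r\le0,\\ 3/2-e^{-r},&r\ge0,\end{cases}
\qquad \psi=\mu\big(\Psi(\rho/\varepsilon)+C_1\big).
$$

In $N$,

$$
-\Delta\psi=e^{-\rho/\varepsilon}(|\nabla\rho|^2+c_1\varepsilon)\ge c\omega .
$$

Near $\Gamma$ this follows from Hopf's lemma, and elsewhere from $\rho\le d/2$. In $K$ we have $-\Delta\psi\ge-C$ and $V\psi\ge cC_1$. For large $C_1$, comparison proves (a).

(b) By (3.4),

$$
L(\beta\varepsilon Z)=\varepsilon^{-1}\beta Z''(1-|\nabla d|^2)-Z'(\beta\Delta d+2\nabla\beta\cdot\nabla d)-\varepsilon Z\Delta\beta .
$$

Use (5.2) and $|tZ''|+|Z'-\chi_N|+|Z-t_+|\le C\omega$ to get (5.4). The same calculation with $Z'''=-b''(Y)Z^2-b'(Y)Z'$ gives (5.5).

(c) Since $\beta=0$ on $\partial\Omega$ and $\omega=1$ on $K$, the expansion follows from (a) and (5.4). The limit in (5.6) is therefore at most $C\|\beta\|_{L^\infty(N)}$. Now use $W^{2,3}(N)\subset C^1(\overline N)$. □

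Define

$$
\|(y,u)\|_\mu=\Big\|\frac{y}{d_++\varepsilon}\Big\|_\infty+\|u\|_\infty,\qquad
\|(r_1,r_2)\|_\mu^*=\Big\|\frac{r_1}{1+\omega/\varepsilon}\Big\|_\infty+\Big\|\frac{r_2}{1+\omega/\mu}\Big\|_\infty .
$$

Lemma 5.2 gives

$$
\|(Rr_1,Rr_2)\|_\mu\le C\|(r_1,r_2)\|_\mu^* .\tag{5.7}
$$

Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ near $K$. Our comparison point is

$$
\tilde X_\mu=(\tilde y,\tilde u)=\big(\eta\mu fY+(1-\eta)\bar y,\ a\varepsilon Z\big).
$$

It has the correct boundary values. The cutoff changes $\mu fY$ by $O(\mu)$ in $C^2$, in a region where $b(s)$ and its derivatives are exponentially small.

**Lemma 5.3.** *There are $\theta,C_0>0$ such that, for small $\mu$ and $\|X-\tilde X_\mu\|_\mu\le\theta\varepsilon$, the system (3.3) has a unique solution, and*

$$
\|X^+-\tilde X_\mu\|_\mu\le C_0\big(\mu+\varepsilon^{-1}\|X-\tilde X_\mu\|_\mu^2\big).\tag{5.8}
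$$

*Proof.* We estimate the residual, the second derivative and the inverse Jacobian.

*Residual.* By (3.4),

$$
-\Delta(\mu fY)+f-fb(Y)=fZ'(1-|\nabla d|^2)-\varepsilon Z(f\Delta d+2\nabla f\cdot\nabla d)-\mu Y\Delta f .
$$

Replacing $Z',\varepsilon Z,\mu Y$ by $\chi_N,d_+,d_+^2/2$ changes the right side by $O(\varepsilon\omega+\mu)$ and turns it into $\bar u$. Also $\tilde u-\bar u=O(\varepsilon\omega)$. By (5.4), the second component of $H_\mu(\tilde X_\mu)$ is $O(\omega+\mu)$. Hence

$$
\|H_\mu(\tilde X_\mu)\|_\mu^*\le C\mu .\tag{5.9}
$$

*Second derivative.* We have $Y\asymp(1+t_+)^2$. For small $\theta$, throughout the ball in the statement,

$$
|s-Y|\le Y/2,\qquad |u|\le C\varepsilon(1+t_+),\qquad |b''(s)|+|b'''(s)|\le C(1+t_+)^{-3}\omega .
$$

On two directions of unit norm, the first component of $\mathcal N_\mu''$ is thus $O(\omega/\varepsilon^2)$. The second is $O(1+\omega/\varepsilon^3)$. Therefore

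$$
\|\mathcal N_\mu''(X)[X_1,X_2]\|_\mu^*\le C\varepsilon^{-1}\|X_1\|_\mu\|X_2\|_\mu .\tag{5.10}
$$

*Inverse.* We claim that, for pairs with zero boundary values,

$$
\|(z,v)\|_\mu\le C\|H_\mu'(\tilde X_\mu)(z,v)\|_\mu^* .\tag{5.11}
$$

Put

$$
\kappa=\ell_{yy}(\cdot,\bar y)/\alpha,\qquad W=\frac{b''(Y)\tilde u}{\mu^2f},\qquad T_\mu v=R\big((W-\kappa)Rv\big).
$$

Up to an error $O(\mu)$ in operator norm, the Jacobian maps $(z,v)$ to $(Lz-v,\ Lv-(W-\kappa)z)$. Note also that $|W|(d_++\varepsilon)\le C\omega/\mu$.

For $v\in L^3(N)$, define $q=T_0v$ by

$$
-\Delta q=-\kappa G_Nv\ \text{ in }N,\qquad q=\frac af\,\partial_nG_Nv\ \text{ on }\Gamma,\qquad q=0\ \text{ on }\partial\Omega .
$$

The operator $T_0:L^3(N)\to L^\infty(N)$ is bounded. For $v\in C^\infty(\overline\Omega)$, extend $q$ smoothly and write $G_Nv=\beta d_+$. Since $q-a\beta/f=O(|d|)$, Lemma 5.2(c) gives

$$
WRv=\mu^{-1}q\,b''(Y)Z^2+O(\omega/\varepsilon).
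$$

Comparing this with (5.5), we obtain

$$
T_\mu v=(T_0v)Z'+O(\varepsilon).\tag{5.12}
$$

If (5.11) fails, there are $\mu_k\to0$ and pairs $(z_k,v_k)$ of norm one whose residuals tend to zero. By (5.7),

$$
z_k=Rv_k+o(1)(d_++\varepsilon_k),\qquad \|v_k-T_{\mu_k}v_k\|_\infty\to0,\qquad \|v_k\|_\infty\ge c .
$$

The functions $T_{\mu_k}v_k$ are bounded and vanish on $\partial\Omega$. Their Laplacians are bounded on compact subsets of $\overline N\setminus\Gamma$. Along a subsequence, therefore, $v_k\to v$ locally uniformly there.

Given $\delta>0$, we can choose smooth $v^\delta$ and $\psi$ on $\overline\Omega$ such that $\|\psi\|_{L^3(N)}\le\delta$ and $|v_k-v^\delta|\le\psi$ for large $k$. Indeed, $\psi$ only needs to be of order one on $K$ and in a thin strip along $\Gamma$. By positivity of $R$ and (5.6),

$$
\limsup_k\|T_{\mu_k}(v_k-v^\delta)\|_\infty\le C\delta .\tag{5.13}
$$

Equations (5.12) and (5.13) imply $v=T_0v$ in $N$. Each application of $T_0$ gains one derivative in Hölder spaces, so $v\in C^\infty(\overline N)$. Green's formula gives

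$$
Q(v)=\alpha\int_Nv\,(v-T_0v)=0,
$$

whence $v=0$. We may then take $v^\delta=0$ in (5.13), which contradicts $\|v_k\|_\infty\ge c$. This proves (5.11).

By (5.10), the bound (5.11) persists throughout the ball if $\theta$ is small. The Fredholm alternative gives unique solvability of (3.3). Finally,

$$
\big(-\Delta+\mathcal N_\mu'(X)\big)(X^+-\tilde X_\mu)
=-H_\mu(\tilde X_\mu)+\mathcal N_\mu(\tilde X_\mu)-\mathcal N_\mu(X)-\mathcal N_\mu'(X)(\tilde X_\mu-X).
$$

Now (5.8) follows from (5.9) and (5.10). □

**Lemma 5.4.** *Fix $A>0$. If $\mu_k$ is small and $\|X^k-\tilde X_{\mu_k}\|_{\mu_k}\le A\mu_k$, then the point $X$ produced in Step 2 satisfies*

$$
\|X-\tilde X_{\mu_{k+1}}\|_{\mu_{k+1}}\le C_A\mu_k .
$$

*Proof.* Write $\varepsilon=\sqrt{\mu_k}$, $\varepsilon'=\varepsilon/\lambda$ and $t'=\lambda t$. For all real $r$ and $\lambda\ge1$, the properties of $Y$ give

$$
(\sqrt Y)'(r)\asymp\min(Z(r),1),\qquad Z'(r)\le C(\sqrt Y)'(r),
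$$

$$
(\sqrt Y)'(\lambda r)\le C(\sqrt Y)'(r),\qquad Z(\lambda r)\le C\lambda Z(r).
$$

Consequently, $\Theta(s)$ is a Lipschitz function of $\sqrt s$, and $\sqrt{s'}$ is a $C\lambda$-Lipschitz function of $\sqrt s$. The factor multiplying $u^k$ in Step 2 is bounded.

The hypothesis gives $|s-Y(t)|\le C\varepsilon(1+t_+)$. Therefore

$$
|\sqrt s-\sqrt{Y(t)}|\le C\varepsilon,\qquad |\sqrt{s'}-\sqrt{Y(t')}|\le C\mu_k/\varepsilon'\le C .
$$

So the first component of $X$ differs from $\mu_{k+1}fY(t')$ by at most $C\mu_k(d_++\varepsilon')$. Moreover, $u^k=a\varepsilon\Theta(s)+O(\mu_k)$. The second component of $X$ is thus

$$
a\varepsilon'\Theta(s')+O(\mu_k)=a\varepsilon'Z(t')+O(\mu_k).
$$

This also holds when $s\le s_0$, since then $\Theta(s')=0$. □

**Theorem 5.2.** *Let $\bar u$ be a local minimizer of (1.1) satisfying Assumption 3.1, with $K\ne\emptyset$ and positive $Q$. If $\mu_0$ is sufficiently small and $\|\hat u-\bar u\|_\infty\le\mu_0$, then Algorithm 3.1 is well defined and*

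$$
\|y^k-\bar y\|_\infty\asymp\mu_k,\qquad \|u^k-\bar u\|_2\asymp\mu_k^{3/4}.
$$

*Both sequences therefore converge with Q-order $\gamma$. For almost every $\xi$, the hypothesis on $Q$ can be omitted for the problem with integrand $\ell_\xi$.*

*Proof.* Consider Step 0, with $\mu=\mu_0$, and write $H_1,H_2$ for the components of $H_\mu$. By (5.9) and the hypothesis on $\hat u$, we have $H_1(\tilde y,\hat u)=O(\mu+\varepsilon\omega)$. By (5.7) and (5.10), the map

$$
z\mapsto R\Big[-H_1(\tilde y,\hat u)+fb\Big(\frac{\tilde y+z}{\mu f}\Big)-fb\Big(\frac{\tilde y}{\mu f}\Big)-\mu^{-1}b'(Y)z\Big]
$$

is a contraction of the set $\{|z|\le C\mu(d_++\varepsilon)\}$ into itself, for a large fixed $C$ and small $\mu$. Its fixed point gives $y^0=\tilde y+z$. This solution is unique because $b$ is decreasing.

It follows that $H_2(y^0,\tilde u)=O(\mu+\omega)$. Lemma 5.2(a), applied with the potential belonging to $y^0$, gives $u^0-\tilde u=O(\mu)$. Hence, for some $A\ge3C_0$ independent of $\mu_0$, the bound

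$$
\|X^k-\tilde X_{\mu_k}\|_{\mu_k}\le A\mu_k\tag{5.14}
$$

holds for $k=0$.

Assume (5.14), and put $\varepsilon'=\sqrt{\mu_{k+1}}$. Let $\varepsilon'r_i$ be the distance to $\tilde X_{\mu_{k+1}}$ after $i$ SQP steps in Step 3. Lemmas 5.4 and 5.3 give

$$
r_0\le C_A(\varepsilon')^{(2-\gamma)/\gamma},\qquad r_{i+1}\le C_0(\varepsilon'+r_i^2).
$$

For small $\mu_0$, all $r_i$ are below $\theta$, so the steps are well defined. Since $2^m(2-\gamma)>\gamma$,

$$
r_m\le2C_0\varepsilon'+C(\varepsilon')^{2^m(2-\gamma)/\gamma}\le3C_0\varepsilon' .
$$

This proves (5.14) for all $k$.

Now $|\tilde y-\bar y|\le C\mu$ everywhere, and (5.14) gives $y^k\ge c\mu_k$ on $K$. This proves the estimate for the state. For the control,

$$
u^k-\bar u=a\varepsilon\,(Z(t)-t_+)+O(\mu_k),\qquad \varepsilon=\sqrt{\mu_k}.
$$

The function $Z(t)-t_+$ is nonzero and decays exponentially at both ends, while $a>0$ on $\Gamma$. The $L^2$ norm is therefore comparable to $\varepsilon^{3/2}$. The last assertion follows from Theorem 5.1. □

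## 6. Examples

The first example gives conditions on the data that imply Assumption 3.1. The other two show the role of the sign and of the dimension.

**Example 6.1.** If $\ell_y<0$ everywhere, as for $\ell=-y$, then Theorem 4.1 applies to all local minimizers, for every $\alpha>0$. This is so however irregular the contact set of $S(0)$ may be.

For $\ell=\frac12(y-y_d)^2$ with smooth $y_d$, suppose that

$$
\min_{\overline\Omega}\,(y_d-S(0))>C_\Omega\,\alpha^{-1/2}\|y_d-S(0)\|_2 .
$$

If $j(\bar u)\le j(0)$, then $\|\bar u\|_2\le\alpha^{-1/2}\|y_d-S(0)\|_2$, and (2.1) gives $\bar y<y_d$. Thus every global minimizer is lower-level nondegenerate.

**Example 6.2.** (Increasing objective) Let $\Omega=B_2$, $\ell=y$, $\alpha=2$ and $\vartheta=G_\Omega1=1-|x|^2/4$. Given a nonempty compact set $P\subset[-1,1]$, choose a smooth function $\psi\ge0$ on $[-2,2]$ with zero set $P$ and $|\psi''|\le1/4$. Put

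$$
\bar y=\tfrac12x_2^2+\psi(x_1),\qquad \bar u=-\vartheta/2,\qquad f=\Delta\bar y+\bar u\ge\tfrac14,\qquad \varphi=\bar y|_{\partial\Omega}.
$$

Then $\bar w=0$, and (4.1) gives

$$
j(\bar u+h)-j(\bar u)=\|h\|_2^2+\int\vartheta w^h .
$$

So $\bar u$ is the unique global minimizer. Its contact set is $P\times\{0\}$, which may be a Cantor set.

**Example 6.3.** (Dimension five) Let $\Omega$ be the unit ball of $\mathbb R^5$, and put

$$
\ell=-y,\qquad \vartheta=G_\Omega1,\qquad \bar y=\tfrac12|x|^2,\qquad \bar u=\vartheta/\alpha,\qquad f=5+\bar u,\qquad \varphi=\tfrac12 .
$$

By (4.1), $y^h\ge\bar y+G_\Omega h$. Thus $|G_\Omega h|\ge|x|^2/2$ on $K^h=\{y^h=0\}$. Rellich's inequality gives

$$
|K^h|\le4\int|x|^{-4}|G_\Omega h|^2\le C\|h\|_2^2 .
$$

Since $w^h=(5-h)\chi_{K^h}$, we obtain $\int w^h\le C\|h\|_2^2$, with $C$ independent of $\alpha$. Hence

$$
j(\bar u+h)-j(\bar u)=\frac\alpha2\|h\|_2^2-\int\vartheta w^h\ge\Big(\frac\alpha2-C\Big)\|h\|_2^2 .
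$$

For large $\alpha$, the control $\bar u$ is the unique global minimizer. Assumption 3.1 holds, yet the contact set is a single singular point. Dimensions three and four are not settled here.
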